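\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{defin}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\err}{\mathsf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\tW}{\widetilde W}
\newcommand{\hX}{\widehat X}
\newcommand{\uv}{\underline v}

\begin{document}

\title{Optimal Reinsurance Under Arbitrary Path-Dependent Criteria:\\ Sharp Rates for the Diffusion Approximation}
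\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how accurately the diffusion approximation solves the finite-horizon optimal reinsurance problem for the $n$-scaled Cram\'er-Lundberg model, for all Lipschitz path-dependent criteria at once. Under the net-profit condition, the worst-case error in the optimal value is $n^{-1/2+o(1)}$ over criteria that are Lipschitz in the Skorokhod metric. With or without that condition, it is $n^{-2/5+o(1)}$ over criteria that are Lipschitz in the uniform metric, and the best accuracy with which every strategy of one model can be imitated pathwise in the other is $n^{-1/3+o(1)}$. Thus, the square-root rate found for explicitly solvable problems extends to a large class of problems with no explicit solution, but it is false in general. As an application, the minimum probabilities of drawdown and of ruin before a fixed date converge at the rate $\mO(n^{-1/2}(\ln n)^{5/2})$, uniformly in the initial state.
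\end{abstract}

\section{Introduction}

The diffusion approximation replaces an insurer's compound Poisson claims by a Brownian motion with the same mean and variance. Much of the theory of dynamic reinsurance is carried out for this diffusion rather than for the classical Cram\'er-Lundberg (CL) model that it stands for. One therefore wants to know how much is lost by optimizing the wrong model, and how the loss depends on the insurer's objective.

The usual way to pose this question goes back to Iglehart \cite{I}: claims arrive $n$ times faster and are $\sqrt n$ times smaller. B\"auerle \cite{B} proves convergence for a problem with reinsurance and dividends. Rates have been obtained one criterion at a time. Cohen and Young \cite{CY1} find the rate $\mO(n^{-1/2})$ for the probability of ruin, and they list the finite horizon and the controlled problem as directions for further work. The same rate appears in Liang et al.\ \cite{LLY} for the minimum probability of ruin, in Cohen and Young \cite{CY2} for optimal dividends, and in Azcue et al.\ \cite{ALMY}, our starting point, for the minimum probability of drawdown. These arguments perturb an explicit solution of the diffusion problem, which for drawdown is due to Han et al.\ \cite{HLY}. They leave open whether $n^{-1/2}$ is a property of the approximation or of those particular solutions.

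Without control, the theorem of Koml\'os, Major, and Tusn\'ady \cite{KMT} gives the rate $\mO(n^{-1/2}\ln n)$ for every bounded Lipschitz functional of the path. Its coupling looks into the future, so it does not transfer strategies. The Skorokhod embedding respects the flow of information, and Kifer \cite{Kif} uses it to transfer stopping rules, but its accuracy is only about $n^{-1/4}$; see Kiefer \cite{Kie}. For path-dependent criteria with controlled volatility, Dolinsky \cite{D} and Tan \cite{Tan} obtain the rate $n^{-1/8}$ for discrete-time schemes in any dimension. Better rates are available for Markovian criteria through the Hamilton-Jacobi-Bellman equation; see Abeille et al.\ \cite{ABC} for pure-jump processes with running rewards, and Krylov \cite{Kr} and Song \cite{So} for terminal rewards under sublinear expectations. Bartl et al.\ \cite{BBPSZ} prove a quantitative Donsker theorem for couplings that respect information up to a small delay.

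In this paper, we answer the question on a finite horizon, in the reinsurance market of \cite{ALMY}, with matching upper and lower exponents. Theorem \ref{thm:main} shows that there are three different rates.
\begin{enumerate}
\item Over criteria that are Lipschitz in the Skorokhod metric, the worst-case error in the optimal value is $n^{-1/2+o(1)}$.
\item Over criteria that are Lipschitz in the uniform metric, it is $n^{-2/5+o(1)}$. Moreover, there is one fixed criterion of this kind for which no exponent larger than $2/5$ is valid.
\item The Hausdorff-Prokhorov distance, for the uniform metric, between the two sets of attainable surplus laws is $n^{-1/3+o(1)}$.
\end{enumerate}
The first statement uses the net-profit condition of \cite{ALMY}. The other two hold as soon as the insurer can choose between no reinsurance and one other treaty. By \cite{KMT}, all three exponents equal $1/2$ when there is no choice, so the slower rates are caused by control itself. We also obtain the rate $n^{-1/2+o(1)}$ as an upper bound for the minimum probability of drawdown before a fixed date, although that criterion is discontinuous.

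The proofs use no differential equation. They start from the classical embedding of a martingale in a Brownian motion (Hall and Heyde \cite[Appendix I]{HH}) and add three ingredients. First, we rescale the embedded increments slightly, in feedback, to keep the clocks of the two models together. Second, we use a change of measure to concentrate the remaining error on a part of the probability mass, and we repeat the construction on that part; this improves $1/3$ to $2/5$. Third, for the lower bounds, we let the insurer record its past surplus in its own volatility. Any imitator must then reveal that record, and the skewness of the claims yields a contradiction.

Section \ref{sec:model} describes the models, defines the three errors, and outlines the proof. Section \ref{sec:transfer} constructs the transfer of strategies. Section \ref{sec:upper} contains the upper bounds and the application to drawdown, and Section \ref{sec:lower} contains the lower bounds and the main theorem.

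\section{The two risk models and the error between them}\label{sec:model}

\subsection{Scaled Cram\'er-Lundberg model and diffusion model}

Let the claim size $Y>0$ have distribution function $F_Y$ and a moment generating function that is finite near $0$. Let $\la>0$ be the claim rate, let $c>\la\E Y$ be the premium rate, and fix a horizon $T>0$. A \emph{retention function} is a Borel function $R$ with $0\le R(y)\le y$, regarded as an element of $L^2(F_Y)$. Under the mean-variance premium principle with loadings $\theta,\eta\ge0$, the drift and the variance rate of the surplus equal
\[
\mu(R)=c-\la\E Y-\la\theta\,\E\big(Y-R(Y)\big)-\frac{\eta}{2}\,\la\,\E\big((Y-R(Y))^2\big),\qquad v(R)=\la\,\E\big(R(Y)^2\big).
\]
Both functions are bounded and continuous, and both are largest when there is no reinsurance, that is, when $R(y)=y$. Denote their largest values by $\bar\mu>0$ and $\bar v$. We use no other property of the premium principle.

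\begin{defin}
A {\rm menu} is a Borel set $\mU$ of retention functions that contains $R(y)=y$ and at least one other element. A {\rm strategy} is a predictable $\mU$-valued process $\{R_t\}_{0\le t\le T}$, jointly measurable with the claim size, on any filtered probability space that carries the driving noise. In the $n$-scaled CL model, the noise is a Poisson random measure $\Pi$ with compensator $n\la\,dt\,dF_Y(y)$. In the diffusion model, it is a Brownian motion $B$.
\end{defin}

The surplus equals $x+X_t$, in which $X_t=\int_0^t\mu(R_s)\,ds+M_t$ and, in the two models respectively,
\begin{equation}\label{eq:M}
M_t=-\frac1{\sqrt n}\int_0^t\!\!\int_0^\infty R_s(y)\big(\Pi(ds,dy)-n\la\,ds\,dF_Y(y)\big),
\qquad
M_t=\int_0^t\sqrt{v(R_s)}\,dB_s .
\end{equation}
These are the dynamics of Sections 2.3 and 2.4 of \cite{ALMY}. We call $X$ the \emph{surplus path} of the strategy. From now on, fix a menu, and set $\uv=\inf_{R\in\mU}v(R)$.

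\begin{remark}\label{rem:netprofit}
In {\rm\cite{ALMY}} and {\rm\cite{LLY}}, full reinsurance is unaffordable, that is, $\mu(0)<0$, and the menu is given by the net-profit condition $\mu(R)>0$. By continuity of $\mu$, that menu has $\uv>0$. The unrestricted quota-share, excess-of-loss, and per-loss menus have $\uv=0$. We assume $\uv>0$ only where we say so.
\end{remark}

\subsection{Three measures of error}

On the space $D[0,T]$ of c\`adl\`ag paths, let $\|\cdot\|$ be the supremum norm, and let
\[
d_S(f,g)=\inf_\Lambda\max\big(\|f\circ\Lambda-g\|,\ \|\Lambda-\mathrm{id}\|\big)
\]
be the Skorokhod metric, in which $\Lambda$ ranges over the increasing homeomorphisms of $[0,T]$. A \emph{criterion} is a map $F:D[0,T]\to[0,1]$ that is measurable for the coordinate $\sigma$-algebra. Let $V_n(F)$ and $V_D(F)$ denote the infimum of $\E F(X)$ over all strategies in the $n$-scaled CL model and in the diffusion model, respectively.

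\begin{defin}
Let $\err^S_n$ and $\err^U_n$ be the suprema of $|V_n(F)-V_D(F)|$ over the criteria that are $1$-Lipschitz for $d_S$ and for $\|\cdot\|$, respectively. Let $\err^P_n$ be the infimum of all $r>0$ with the following property: for every strategy in either model, there are a strategy in the other model and a coupling of the two surplus paths such that $\pr(\|X-X'\|>r)\le r$.
\end{defin}

Bounded Lipschitz functions of the terminal surplus, of the extremes of the surplus, and of the largest drop $\sup_{s\le t}(X_s-X_t)$ are Lipschitz for $d_S$. The uniform class also contains criteria that involve time integrals or that read the surplus at any number of fixed dates. The couplings in the definition of $\err^P_n$ are arbitrary; they need not respect the filtrations.

\subsection{Conventions}

Throughout,
\[
\eps=n^{-1/2},\qquad L=\ln n,\qquad \Theta=2\bar vT+5 .
\]
The positive constants $C$ and $c_0$ may change from line to line. They depend on the model and on $T$, but not on $n$, the strategy, the criterion, or the grid introduced below. We take $n$ larger than a constant of the same kind. Filtrations satisfy the usual conditions.

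We often use the exponential inequality for a continuous local martingale $G$ with $G_0=0$,
\begin{equation}\label{eq:exp}
\pr\Big(\sup_{s\le\Theta}|G_s|>r,\ \langle G\rangle_\Theta\le z\Big)\le2e^{-r^2/(2z)} .
\end{equation}
If $d\langle G\rangle_s\le\sigma^2ds$, then \eqref{eq:exp} and a union bound over a grid of mesh $1/n$ show that, with probability at least $1-1/n$,
\begin{equation}\label{eq:mod}
|G_{s'}-G_s|\le C\sigma\sqrt{L\,\big(|s'-s|\vee n^{-1}\big)}\qquad\hbox{for all }s,s'\le\Theta .
\end{equation}

\subsection{Outline of the proof}

\begin{enumerate}
\item Section \ref{sec:transfer} treats the two models symmetrically.
\begin{enumerate}
\item We replace a strategy by one with finitely many bounded steps, and we embed it in a Brownian motion. We call the result a plan.
\item We embed the other model in the same Brownian motion. It runs slightly ahead of the plan, so it knows each retention of the plan in time to copy it.
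\end{enumerate}
\item Section \ref{sec:upper} chooses the size of that lead.
\begin{enumerate}
\item A constant lead gives the exponent $1/3$. A lead that shrinks at both ends of $[0,T]$ gives $1/2$ in the Skorokhod metric, and hence the result on drawdown.
\item A smaller constant lead, together with a change of measure, gives $2/5$.
\end{enumerate}
\item Section \ref{sec:lower} constructs diffusion strategies for which no CL strategy improves on these exponents.
\end{enumerate}

\section{Transferring a strategy between the models}\label{sec:transfer}

\subsection{Reduction to a grid}

In this section, we pass to discrete time. Given $N$, set $\ell=T/N$ and $t_k=k\ell$. Let $\zeta_k$ consist of the increments of the driving noise over $(t_{k-1},t_k]$, together with an independent fair sign $\varsigma_k$. Given a finite set $\mU_0\subset\mU$, a \emph{grid strategy} is a strategy that takes one value $R_k\in\mU_0$ on each $(t_{k-1},t_k]$.

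Equivalently, a grid strategy is a random sequence $(R_1,\zeta_1,\dots,R_N,\zeta_N)$ in which each $\zeta_k$ has the law of the noise and is independent of the terms before it. Indeed, from such a sequence, we recover a strategy by concatenating the noises and revealing $R_k$ at time $t_{k-1}$.

\begin{lemma}\label{lem:grid}
Let $b=C\eps L$ with $C$ large enough. Given a strategy in either model, there are $\mU_0$ and $N$, with $\ell\le n^{-2}$, such that the following hold.
\begin{enumerate}
\item[$(i)$] The surplus path of some grid strategy is within $1/n$ of the given one in $\|\cdot\|$, with probability at least $1-1/n$.
\item[$(ii)$] For each of the two models, there is a function $\xi$ such that, for all $R\in\mU_0$,
\[
|\xi(R,\zeta_1)|\le b,\qquad \E\xi(R,\zeta_1)=0,\qquad \E\big(\xi(R,\zeta_1)^2\big)=\ell v(R),
\]
and such that every grid strategy satisfies $\pr(\|X-\hX\|>2b)\le C/n$, in which
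\begin{equation}\label{eq:hX}
\hX_t=\int_0^t\mu(R_s)\,ds+\sum_{k\ge1:\,t_k\le t}\xi(R_k,\zeta_k).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The set $\mU$ is bounded and separable, and predictable sets can be approximated in measure by finite unions of dyadic predictable rectangles. Thus, the strategy is a limit of grid strategies in $L^2(dt\times d\pr\times dF_Y)$. Doob's inequality and the continuity of $\mu$ give (i). We may now refine the grid as much as we like without changing $\mU_0$.

Let $\Xi$ be the increment of $M$ over one step under $R\in\mU_0$, and let $\Xi^\circ=\Xi\,\mathbf 1_{\{|\Xi|\le b/3\}}$. Because $Y$ has an exponentially bounded tail, we can choose the constant in $b$ so that $\la\E\big((1+Y^2)\mathbf 1_{\{\eps Y\ge b/3\}}\big)\le n^{-4}$. Steps with two or more claims contribute $\mO(\ell^2)$ as $\ell\to0$ with $n$ fixed. Hence, in both models and for $\ell$ small enough,
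\begin{equation}\label{eq:small}
\E\big((\Xi-\Xi^\circ)^2\big)\le\ell n^{-3},\qquad \pr\Big(\sup_{s\le\ell}|M_s|>b\Big)\le\ell n^{-2}.
\end{equation}
The number $z=\E(\Xi^2)-\mathrm{Var}\,\Xi^\circ$ lies in $[0,2\ell n^{-3}]$. Define $\xi=\Xi^\circ-\E\Xi^\circ+\varsigma_1\sqrt z$. This variable has the required bound, mean, and variance, and $\E((\Xi-\xi)^2)\le3\ell n^{-3}$. By Doob's inequality, the partial sums of $\Xi-\xi$ along a grid strategy stay within $1/n$ of $0$, except with probability $3T/n$. The second bound in \eqref{eq:small} controls the path between grid points.
\end{proof}

\begin{remark}
In law, each $R_k$ is a function of the preceding terms and of an independent uniform variable. By Fubini's theorem, we can freeze those uniform variables without increasing $\E F(X)$. Because the approximation in $(i)$ can be made arbitrarily accurate, the values of a Lipschitz criterion do not change if strategies must be adapted to the driving noise alone.
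\end{remark}

In the rest of Section \ref{sec:transfer} and in Section \ref{sec:upper}, $\mU_0$ and $N$ are those of Lemma \ref{lem:grid}.

\subsection{Embedding in a Brownian motion}

Root \cite{R} proves that every centered law with finite variance is the law of $B_\sigma$, in which $\sigma$ is the time at which $(s,B_s)$ first enters a suitable closed set, and $\E\sigma$ equals the variance. For either model and for $R\in\mU_0$, let $\sigma_R$ be this stopping rule for the law of $\xi(R,\zeta_1)$. Given retentions $R_1,\dots,R_N$, write
\[
A_k=\ell\sum_{i=1}^kv(R_i).
\]
The next lemma shows that the embedding times add up to nearly $A_k$.

\begin{lemma}\label{lem:clock}
Let $\{\mathcal H_k\}$ be a filtration. Suppose $R_k\in\mU_0$ and $f_k\in[0,2]$ are $\mathcal H_{k-1}$-measurable, and suppose $\sigma_k$ is $\mathcal H_k$-measurable and has, given $\mathcal H_{k-1}$, the law of $\sigma_{R_k}$. Let $\beta_0=C\eps L^{3/2}$ with $C$ large enough. Then, with probability at least $1-1/n$,
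\begin{equation}\label{eq:clock}
\bigg|\sum_{i=j+1}^kf_i\big(\sigma_i-\ell v(R_i)\big)\bigg|\le\beta_0\sqrt{A_k-A_j}+\beta_0^2\qquad\hbox{for all }j\le k .
\end{equation}
\end{lemma}

\begin{proof}
The martingale $B_{s\wedge\sigma_R}$ is bounded by $b$, because it is the conditional expectation of its final value. By optional stopping for $B_s^2-s$, the conditional mean of $\sigma_R-s$ at any time $s<\sigma_R$ is at most $b^2$. Writing $\sigma_R^r$ as an iterated integral then gives
\[
\E(\sigma_R^r)\le r!\,b^{2r-2}\,\ell v(R),\qquad r=1,2,\dots
\]
Let $G_k=\sum_{i\le k}f_i(\sigma_i-\ell v(R_i))$. By summing the exponential series, we see that $\exp(zG_k-8z^2b^2A_k)$ is a supermartingale whenever $|z|\le1/(4b^2)$.

Let $j_i$ be the first index at which $A\ge ib^2$, for $0\le i\le\bar vT/b^2$. Apply the maximal inequality from each $j_i$, for each $z=\pm2^{-r}/(4b^2)$ with $0\le r\le\log_2n$. Except with probability $CnL\cdot n^{-3}$, we obtain
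\[
|G_k-G_{j_i}|\le\min_z\Big(8|z|b^2(A_k-A_{j_i})+\frac{3L}{|z|}\Big)\le Cb\sqrt{L(A_k-A_{j_i})}+Cb^2L
\]
for all $i$ and all $k\ge j_i$. For a general $j$, take $i=\lfloor A_j/b^2\rfloor$. Then $j_i\le j$ and $A_j-A_{j_i}\le b^2$, so \eqref{eq:clock} follows from the triangle inequality.
\end{proof}

The following definition keeps only the features of an embedded strategy that we need. Its generality will allow us to iterate in Section \ref{sec:split}.

\begin{defin}
Let $\beta\ge\beta_0$. A {\rm $\beta$-plan} consists of a Brownian motion $W$ for a filtration $\{\mG_s\}$, finite stopping times $0=T_0\le\dots\le T_N$, and $\mG_{T_{k-1}}$-measurable retentions $R_k\in\mU_0$ such that, with probability at least $1-\beta$,
\begin{equation}\label{eq:plan}
\big|(T_k-T_j)-(A_k-A_j)\big|\le\beta\sqrt{A_k-A_j}+\beta^2\qquad\hbox{for all }j\le k .
\end{equation}
The {\rm path} $\hX$ of the plan is given by \eqref{eq:hX}, with $W(T_k)-W(T_{k-1})$ in place of $\xi(R_k,\zeta_k)$.
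\end{defin}

\begin{lemma}\label{lem:plan}
For every grid strategy in either model, the process \eqref{eq:hX} has the law of the path of a $\beta_0$-plan.
\end{lemma}

\begin{proof}
Let $\mG_s$ be generated by $W$ up to time $s$ and by a sequence of uniform variables independent of $W$. At step $k$, use a fresh uniform variable to draw $R_k$ from its conditional law given $(R_i,\zeta_i)_{i<k}$. Obtain $T_k-T_{k-1}$ by applying $\sigma_{R_k}$ to $W(T_{k-1}+\cdot)-W(T_{k-1})$. Then, use another uniform variable to draw $\zeta_k$ from the law of the noise, conditioned on $\xi(R_k,\zeta_k)=W(T_k)-W(T_{k-1})$. By the strong Markov property, the resulting sequence has the law of the given one. Lemma \ref{lem:clock} gives \eqref{eq:plan}.
\end{proof}

\subsection{Tracking a plan}\label{sec:track}

In this section, we turn a $\beta$-plan, with $\beta\le1$, into a grid strategy for whichever model we choose; call it the \emph{target model}. Let $\Q$ be a probability equivalent to $\pr$, and let $\tW$ be a $\{\mG_s\}$-Brownian motion under $\Q$. Until Section \ref{sec:split}, we only need $\Q=\pr$ and $\tW=W$.

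Choose numbers $h_0,\dots,h_N$, and define
\begin{equation}\label{eq:par}
q_k=5\beta\sqrt{h_k},\qquad \delta_k=\frac{10\beta}{\sqrt{h_k}} .
\end{equation}
We require $h_k\ge400\beta^2$, $|h_k-h_{k-1}|\le\ell\uv$, and $q_k\le1$. In particular, $\delta_k\le1/2$. The number $q_k$ is the desired lead over the plan, and $\delta_k$ is the size of the feedback. Set $T'_0=q_0$, and perform step $k$ as follows.
\begin{enumerate}
\item If $T_{k-1}\le T'_{k-1}$, set $R'_k=R_k$. Otherwise, let $R'_k$ be a fixed element of $\mU_0$.
\item If $T'_{k-1}<T_{k-1}+q_{k-1}$, set $\gamma_k=\delta_k$. Otherwise, set $\gamma_k=-\delta_k$. Let $a_k=(1+\gamma_k)^{-1/2}$.
\item Let $\sigma'_k$ be the result of applying the target model's rule $\sigma_{R'_k}$ to the process
\[
s\mapsto a_k\big(\tW(T'_{k-1}+(1+\gamma_k)s)-\tW(T'_{k-1})\big).
\]
Set $T'_k=T'_{k-1}+(1+\gamma_k)\sigma'_k$ and $\xi'_k=a_k\big(\tW(T'_k)-\tW(T'_{k-1})\big)$.
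\end{enumerate}
By induction, the $T'_k$ are stopping times, and $R'_k$ and $\gamma_k$ are $\mG_{T'_{k-1}}$-measurable. Under $\Q$, the process in item 3 is a standard Brownian motion independent of $\mG_{T'_{k-1}}$. Thus, given that $\sigma$-algebra, $\xi'_k$ has the law of $\xi(R,\zeta_1)$ with $R=R'_k$. Using new uniform variables, independent of everything else, draw $\zeta'_k$ conditionally on $\xi(R'_k,\zeta'_k)=\xi'_k$. Then $(R'_k,\zeta'_k)_{k\le N}$ is, under $\Q$, a grid strategy of the target model. Denote its process \eqref{eq:hX} by $\hX'$.

Let $a(s)=a_k$ on $(T'_{k-1},T'_k]$, and let $a(s)=1$ outside $(T'_0,T'_N]$. Then
\begin{equation}\label{eq:sum}
\sum_{i=1}^k\xi'_i=\tW(T'_k)-\tW(q_0)-K(T'_k),\qquad\hbox{in which}\quad K(s)=\int_0^s(1-a)\,d\tW .
\end{equation}
Note that $|1-a_k|\le\delta_k$ and $|1-a_k^2|\le2\delta_k$.

Let $\Omega_0$ be the event that \eqref{eq:plan} holds and that \eqref{eq:clock} holds for $(R'_i,\sigma'_i)$, both with $f_i=1$ and with $f_i=1+\gamma_i$. By Lemma \ref{lem:clock}, the last two conditions fail with $\Q$-probability at most $2/n$.

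\begin{lemma}\label{lem:track}
On $\Omega_0$, we have $R'_k=R_k$ and $0\le T'_k-T_k\le2q_k$ for all $k$. In particular, $T_N\le T'_N\le\Theta-1$. If the $h_k$ all equal $h$, then also, on $\Omega_0$,
\begin{equation}\label{eq:g}
\bigg|\int_I(1-a^2)\,ds\bigg|\le C\beta\sqrt{|I|}\qquad\hbox{for every interval }I .
\end{equation}
\end{lemma}

\begin{proof}
Let $e_k=T'_k-T_k-q_k$, so that $e_0=0$. We prove $|e_k|\le q_k$ by induction. The induction hypothesis gives $R'_i=R_i$ for $i\le k$. Suppose $e_k>0$; the case $e_k<0$ is symmetric. Let $j<k$ be the last index with $e_j\le0$, and set $z=A_k-A_j$. Then $\gamma_i=-\delta_i$ for $j+2\le i\le k$. Also, for $j<i\le k$,
\[
|q_i-q_{i-1}|\le\frac{5\beta}{\sqrt{h_i}}\,\ell v(R_i)=\frac{\delta_i}2\,\ell v(R_i),\qquad h_i\le h_k+z .
\]
The exceptional step $i=j+1$ costs at most $\ell\bar v\le\beta^2$. Thus, \eqref{eq:clock} and \eqref{eq:plan} give
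\[
e_k\le3\beta^2+2\beta\sqrt z-\frac{5\beta z}{\sqrt{h_k+z}} .
\]
If $z\le h_k$, the first two terms add up to at most $5\beta\sqrt{h_k}=q_k$. If $z>h_k$, the third term outweighs the second, and again $e_k\le q_k$.

It remains to prove \eqref{eq:g}, and we may assume $I\subset[T'_0,T'_N]$. If $|I|\le h$, use $|1-a^2|\le20\beta/\sqrt h$. Suppose $|I|>h$. By \eqref{eq:clock}, every step $T'_i-T'_{i-1}$ is at most $C\beta^2\le C\beta\sqrt{|I|}$. Hence, it suffices to integrate over the largest interval of the form $[T'_j,T'_k]$ in $I$. That integral equals $(T'_k-T'_j)-\sum_{i=j+1}^k\sigma'_i$, and its absolute value is at most
\[
10\beta\sqrt h+2\beta\sqrt{A_k-A_j}+2\beta^2 .
\]
Finally, \eqref{eq:clock} gives $A_k-A_j\le2\sum_{i=j+1}^k\sigma'_i+3\beta^2\le4|I|+3\beta^2$.
\end{proof}

\section{Upper bounds for the error}\label{sec:upper}

\subsection{Pathwise bounds}

In this section, we apply Lemma \ref{lem:track} with two choices of the lead.

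\begin{proposition}\label{prop:path}
Let $X$ be the surplus path of a strategy in either model.
\begin{enumerate}
\item[$(i)$] There is a strategy in the other model whose surplus path $X'$ can be coupled with $X$ so that $\pr(\|X-X'\|>r)\le r$, with $r=Cn^{-1/3}L^{3/2}$.
\item[$(ii)$] If $\uv>0$, there is a strategy in the other model whose surplus path $X'$ can be coupled with $X$ so that $\pr(d_S(X,X')>r)\le r$, with $r=Cn^{-1/2}L^{5/2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemmas \ref{lem:grid} and \ref{lem:plan}, and by gluing couplings, it is enough to compare the path $\hX$ of a $\beta$-plan, $\beta=\beta_0$, with the process $\hX'$ of Section \ref{sec:track} for $\Q=\pr$ and $\tW=W$. We work on $\Omega_0$ and on the events on which our applications of \eqref{eq:exp} and \eqref{eq:mod} succeed. We thereby discard a probability of at most $C\beta$. On $\Omega_0$, the drift terms of $\hX$ and $\hX'$ are identical.

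\medskip\noindent{\it Part} (i): Take $h_k=\beta^{2/3}$, so that $q_k=5\beta^{4/3}$ and $\delta_k=10\beta^{2/3}$. By \eqref{eq:sum} and \eqref{eq:mod},
\[
\|\hX-\hX'\|\le\max_k|W(T'_k)-W(T_k)|+|W(q_0)|+\sup_{s\le\Theta}|K(s)|\le C\beta^{2/3}\sqrt L\le Cn^{-1/3}L^{3/2}.
\]

\noindent{\it Part} (ii): Take $h_k=400\beta^2+\uv\min(t_k,T-t_k)$, so that $q_0=q_N=100\beta^2$ and $q_k\le C\beta$. We have
\[
\langle K\rangle_\Theta=\sum_k\big(\sqrt{1+\gamma_k}-1\big)^2\sigma'_k\le\sum_k\delta_k^2\sigma'_k .
\]
Split the indices into $\mO(L)$ runs, on each of which $h_k$ is monotone and lies in some interval $[z,2z]$ with $z\ge400\beta^2$. Over such a run, $A$ increases by at most $Cz$, so the $\sigma'_k$ add up to at most $Cz$. Each run therefore contributes at most $C\beta^2$. Hence, $\langle K\rangle_\Theta\le C\beta^2L$, and \eqref{eq:exp} gives $\sup|K|\le C\beta L$.

Let $\mathsf T$ and $\mathsf T'$ be the piecewise linear functions on $[0,T]$ with
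\[
\mathsf T(t_k)=T_k+\beta^2t_k,\qquad \mathsf T'(t_k)=\varkappa\,(T'_k-q_0+\beta^2t_k),
\]
in which $\varkappa$ is chosen so that $\mathsf T'(T)=\mathsf T(T)$. Because $T_N\ge\uv T/2$ and $|T'_N-q_0-T_N|\le100\beta^2$, we have $|\varkappa-1|\le C\beta^2$. All steps of $T_k$ and $T'_k$ are at most $C\beta^2$. Thus, by \eqref{eq:sum} and \eqref{eq:mod}, after removing the common drift term, $\hX$ and $\hX'$ are within $C\beta L$ of $W\circ\mathsf T$ and $W\circ\mathsf T'$, respectively.

Both $\mathsf T$ and $\mathsf T'$ are strictly increasing and within $C\beta$ of $t\mapsto\int_0^tv(R_s)\,ds$, whose slope is at least $\uv$. So $\Lambda=\mathsf T^{-1}\circ\mathsf T'$ is a homeomorphism of $[0,T]$ with $\|\Lambda-\mathrm{id}\|\le C\beta$. Because the drift term is Lipschitz in time, $\|\hX\circ\Lambda-\hX'\|\le C\beta L\le Cn^{-1/2}L^{5/2}$.
\end{proof}

\subsection{Minimum probability of drawdown on a finite horizon}

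Fix $\alpha\in[0,1)$. For initial surplus $x$ and past maximum $m\ge x$, let $\psi_n(x,m;T)$ and $\psi_D(x,m;T)$ be the infima, in the two models, of
\[
\pr\Big(x+X_t<\alpha\max\big\{m,\ x+\sup\nolimits_{s\le t}X_s\big\}\ \hbox{ for some }t\le T\Big).
\]
When $\alpha=0$, this is the probability of ruin by time $T$. By Remark \ref{rem:netprofit}, the following theorem covers the admissible strategies of \cite{ALMY} and \cite{LLY}.

\begin{theorem}\label{thm:drawdown}
If $\uv>0$, there is a constant $C$, which may depend on $\alpha$, such that for all large $n$,
\[
\sup_{x\le m}\big|\psi_n(x,m;T)-\psi_D(x,m;T)\big|\le Cn^{-1/2}(\ln n)^{5/2}.
\]
\end{theorem}

\begin{proof}
Write $\varphi_n=1-\psi_n$ and $\varphi_D=1-\psi_D$, for all real $x\le m$. Let $r$ be as in Proposition \ref{prop:path}(ii), and set $z=2r/(1-\alpha)$. If $d_S(X,X')\le r$ and $X$ avoids drawdown from $(x,m)$, then $X'$ avoids drawdown from $(x+z,m+z)$, because $(1-\alpha)z>(1+\alpha)r$. Therefore,
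\[
\varphi_D(x-z,m-z)-r\le\varphi_n(x,m)\le\varphi_D(x+z,m+z)+r ,
\]
and it suffices to prove, for all $x\le m$, that
\begin{equation}\label{eq:lip}
\varphi_D(x+z,m+z)-\varphi_D(x,m)\le Cz .
\end{equation}

Let $u=x-\alpha m$. We first show that $\varphi_D(x,m)\le Cu^+$. We may assume $0\le u<1$. Let $f(w)=1-e^{-\varrho w}$ with $\varrho=2\bar\mu/\uv+2$; then $\mu(R)f'+\frac12v(R)f''\le-c_0$ on $[0,1]$ for all $R\in\mU$. Let $\sigma$ be the infimum of the times at which $u+X_t\notin[0,1)$. It\^o's formula gives
\[
\E f(u+X_{\sigma\wedge T})+c_0\,\E(\sigma\wedge T)\le f(u)\le\varrho u .
\]
If drawdown is avoided, then either $\sigma\ge T$ or $u+X_{\sigma\wedge T}=1$. Both events have probability at most $Cu$, as claimed. This proves \eqref{eq:lip} when $u<2z$.

If $u\ge2z$, start from $(x,m)$, and buy no reinsurance until the surplus reaches $x+z$ or $\alpha(m+z)$. Up to that time, the maximum is at most $m+z$, and no drawdown occurs. Because $\bar\mu>0$, the upper level is reached first with probability at least $1-z/(u+(1-\alpha)z)$. From there, follow a nearly optimal strategy for $(x+z,m+z)$. It follows that the left side of \eqref{eq:lip} is at most
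\[
\frac{z}{u+(1-\alpha)z}\,\varphi_D(x+z,m+z)\le Cz ,
\]
by the bound of the previous paragraph applied at $(x+z,m+z)$.
\end{proof}

\subsection{Criteria that are Lipschitz in the uniform metric}\label{sec:split}

Fix a criterion $F$ that is $1$-Lipschitz for $\|\cdot\|$, and let $V'$ be its optimal value in the target model. For $\beta\ge\beta_0$, define
\[
w(\beta)=\sup_{\beta\hbox{\scriptsize-plans}}\big(V'-\E F(\hX)\big)^+\le1 .
\]
A lead smaller than the one in Proposition \ref{prop:path}(i) requires stronger feedback, which makes $K$ too large. We cancel $K$ by adding a drift to $W$, and this changes $\pr$ into a nearby measure $\Q$. We then write $\pr$ as a mixture of $\Q$ and a remainder of weight $1/\nu$. The next lemma shows that the remainder is close to a plan whose parameter has grown only by a factor of order $\nu$.

\begin{lemma}\label{lem:split}
There is a constant $C_1\ge1$ with the following property. For every $\nu\ge2$, there are $\beta_*>0$ and $C_\nu$ such that, for all $n$ large enough in terms of $\nu$ and all $\beta\in[\beta_0,\beta_*]$,
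\begin{equation}\label{eq:rec}
w(\beta)\le C_\nu\,\beta^{4/5}L^4+\frac1\nu\,w(C_1\nu\beta).
\end{equation}
\end{lemma}

\begin{proof}
In this proof, $C$ does not depend on $\nu$. Fix a $\beta$-plan, and take $h_k=\beta^{6/5}$ in \eqref{eq:par}. Set
\[
q=5\beta^{8/5},\qquad\delta=10\beta^{2/5},\qquad p=L^{-2},\qquad\tau=\delta^2L^6,\qquad\Delta=p\tau=100\beta^{4/5}L^4 .
\]
Choose $\beta_*$ so that $\nu\delta\le1/8$ whenever $\beta\le\beta_*$. The requirements after \eqref{eq:par} then hold.

\medskip\noindent{\it Step $1$: The change of measure.}
We run the tracking rule with $\tW=W+\int\phi\,ds$ and set
\[
Z_s=\exp\Big(-\int_0^s\phi\,dW-\frac12\int_0^s\phi^2\,ds'\Big).
\]
Here, $\phi=0$ on $[0,\tau]$. On $(i\tau,(i+1)\tau]$, with $i\ge1$, the drift $\phi$ equals $\big(K(i\tau)-K((i-1)\tau)\big)/\tau$, clipped to $[-p,p]$. We set $\phi=0$ permanently after time $\Theta$, or as soon as $|Z-1|$ reaches $1/(2\nu)$. The definition is not circular: the tracking rule does not anticipate, so $\phi$, $\tW$, and $K$ are determined successively on the intervals of length $\tau$.

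Let $Z'=\nu-(\nu-1)Z$, and define $d\Q=Z_\Theta\,d\pr$ and $d\pr'=Z'_\Theta\,d\pr$. Both densities lie in $[1/2,3/2]$, and
\begin{equation}\label{eq:mix}
\pr=\Big(1-\frac1\nu\Big)\Q+\frac1\nu\,\pr' .
\end{equation}
By Girsanov's theorem, $\tW$ is a Brownian motion under $\Q$. Below, we work on $\Omega_0$ and discard a fixed number of events coming from \eqref{eq:exp} and \eqref{eq:mod}. Because the three measures are comparable, the total discarded probability is at most $C\beta$ under each of them.

By \eqref{eq:mod} under $\pr$, we have $|Z-1|\le Cp\sqrt L<1/(2\nu)$. By \eqref{eq:mod} under $\Q$, the oscillation of $K$ over subintervals of $[0,\Theta]$ of length at most $2\tau$ is at most $C\delta\sqrt{L\tau}\le p\tau$. So neither the clipping nor the stopping takes effect before $\Theta$. Consequently, for $s\in[i\tau,(i+1)\tau]$, $i\ge1$, the integral $\int_0^s\phi$ lies between $K((i-1)\tau)$ and $K(i\tau)$. Thus, the process $\mE=K-\int\phi\,ds$ satisfies
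\begin{equation}\label{eq:E}
|\mE|\le\Delta\quad\hbox{on }[0,\Theta].
\end{equation}

\noindent{\it Step $2$: The plan under $\Q$.}
Because $\tW-K=W-\mE$ and $K(q)=0$, equation \eqref{eq:sum} reads
\[
\sum_{i\le k}\xi'_i=(W-\mE)(T'_k)-(W-\mE)(q).
\]
Lemma \ref{lem:track}, \eqref{eq:mod}, and \eqref{eq:E} give $\|\hX-\hX'\|\le C\sqrt{qL}+2\Delta\le C\Delta$. Under $\Q$, the process $\hX'$ comes from a grid strategy of the target model. Hence, by Lemma \ref{lem:grid}(ii),
\begin{equation}\label{eq:Q}
\E_\Q F(\hX)\ge V'-C\Delta .
\end{equation}

\noindent{\it Step $3$: A martingale under $\pr'$ that is close to $W$.}
Let $\rho=\nu/Z'\in[1,2\nu]$. Then $dZ'=Z'(\rho-1)\phi\,dW$, so $W'=W-\int(\rho-1)\phi\,ds$ is a Brownian motion under $\pr'$. Moreover,
\[
d\rho=-\rho(\rho-1)\phi\,dW',\qquad d\mE=(1-a)\,dW'+\big((1-a)\rho-1\big)\phi\,ds .
\]
Define $U=W+(\rho-1)\mE$. By the product rule, its drift under $\pr'$ equals
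\[
(\rho-1)\phi+(\rho-1)\big((1-a)\rho-1\big)\phi-(1-a)\rho(\rho-1)\phi=0 ,
\]
and therefore
\[
dU=\big[1+(\rho-1)(1-a)-\rho(\rho-1)\phi\,\mE\big]\,dW' .
\]
Let $g=1-a^2$, so that $1-a=\frac12g+\frac12(1-a)^2$ and $|(\rho-1)g|\le4\nu\delta\le1/2$. Define
\[
U^*=\int\sqrt{1+(\rho-1)g}\;dW' .
\]
By \eqref{eq:E}, the integrands of $U$ and $U^*$ differ on $[0,\Theta]$ by at most $C\nu^2(\delta^2+p\Delta)\le C\nu^2\Delta L^{-2}$. From \eqref{eq:exp} under $\pr'$ and from \eqref{eq:E}, we conclude that
\begin{equation}\label{eq:Ustar}
|U^*-W|\le C\nu^2\Delta\quad\hbox{on }[0,\Theta].
\end{equation}

\noindent{\it Step $4$: The clock of $U^*$.}
We claim that, for every interval $I\subset[0,\Theta]$,
\begin{equation}\label{eq:young}
\bigg|\int_I(\rho-1)g\,ds\bigg|\le C\nu\beta\sqrt{|I|}.
\end{equation}
This is clear if $|I|<\beta^2$. Otherwise, we use the dyadic summation that underlies the integral of Young \cite{Y}. By \eqref{eq:mod} under $\pr'$,
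\[
|\rho_{s'}-\rho_s|\le C\nu^2L^{-3/2}\sqrt{|s'-s|\vee\beta^2}.
\]
Divide $I$ into $2^i$ equal parts, and let $\rho^i$ equal, on each part, the value of $\rho$ at its left end. Let $i_*\le CL$ be the last $i$ with $2^{-i}|I|\ge\beta^2$. By \eqref{eq:g}, we have $|\int_I(\rho^0-1)g|\le C\nu\beta\sqrt{|I|}$. For $1\le i\le i_*$, applying \eqref{eq:g} on each part gives
\[
\bigg|\int_I(\rho^i-\rho^{i-1})g\,ds\bigg|\le2^i\cdot C\nu^2L^{-3/2}\sqrt{2^{-i}|I|}\cdot\beta\sqrt{2^{-i}|I|}=C\nu^2L^{-3/2}\beta|I| .
\]
The same bound holds for $\int_I(\rho-\rho^{i_*})g$, because $|g|\le1$. Adding these bounds proves \eqref{eq:young} once $L\ge\nu^2$.

\medskip\noindent{\it Step $5$: The plan under $\pr'$.}
Let $H(s)=\langle U^*\rangle_s=s+\int_0^s(\rho-1)g$, whose slope lies in $[1/2,3/2]$. Under $\pr'$, the process $W^*=U^*\circ H^{-1}$ is a Brownian motion for the filtration $\mG^*_s=\mG_{H^{-1}(s)}$. The times $T^*_k=H(T_k)$ are stopping times for that filtration, and $\mG^*_{T^*_k}=\mG_{T_k}$. By \eqref{eq:plan}, $T_k-T_j\le2(A_k-A_j)+2\beta^2$, so \eqref{eq:young} gives
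\[
\big|(T^*_k-T^*_j)-(A_k-A_j)\big|\le C\nu\beta\sqrt{A_k-A_j}+C\nu\beta^2 .
\]
Thus, $W^*$, the $T^*_k$, and the original $R_k$ form a $C_1\nu\beta$-plan under $\pr'$, with $C_1$ independent of $\nu$. Because $W^*(T^*_k)=U^*(T_k)$, inequality \eqref{eq:Ustar} shows that its path is within $C\nu^2\Delta$ of $\hX$. Hence,
\[
\E_{\pr'}F(\hX)\ge V'-w(C_1\nu\beta)-C\nu^2\Delta .
\]
This inequality, \eqref{eq:Q}, and \eqref{eq:mix} imply \eqref{eq:rec}.
\end{proof}

Because the exponent $4/5$ is less than $1$, the recursion is a contraction for large $\nu$.

\begin{proposition}\label{prop:U}
For every menu, $\err^U_n\le Cn^{-2/5}L^{26/5}$.
\end{proposition}

\begin{proof}
Take $\nu=32C_1^4$, so that $(C_1\nu)^{4/5}/\nu=1/2$. The number $w_*=\sup_{\beta\ge\beta_0}\beta^{-4/5}w(\beta)$ is finite, and Lemma \ref{lem:split} gives
\[
w_*\le\max\Big(\beta_*^{-4/5},\ C_\nu L^4+\frac{w_*}2\Big).
\]
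Hence, $w(\beta_0)\le C\beta_0^{4/5}L^4\le Cn^{-2/5}L^{26/5}$. By Lemmas \ref{lem:grid} and \ref{lem:plan}, every strategy in either model satisfies $\E F(X)\ge V'-Cn^{-2/5}L^{26/5}$. Take the infimum over strategies, with each model in turn as the target.
\end{proof}

\section{Sharpness of the rates}\label{sec:lower}

We now reuse some of the symbols of Sections \ref{sec:transfer} and \ref{sec:upper}. Fix $\iota\in(0,1/10]$, and set $\omega=n^\iota$; constants may depend on $\iota$. Let $\Delta$ equal either $\eps^{4/5}$ or $\eps^{2/3}$, and define
\[
h=\frac{\Delta^4}{\eps^2},\qquad\delta=\frac{\eps^2}{\Delta^2},\qquad m=\lceil1/\delta\rceil,\qquad p=\frac{\eps^4}{\Delta^5},\qquad\ell=\omega^{-10}\Delta^2 .
\]
In both cases, $p\le1$, $\eps\le\Delta\le\sqrt h\le1/\omega$, and
\begin{equation}\label{eq:rel}
mh\le2,\qquad\frac\ell h=\omega^{-10}\delta,\qquad\delta\sqrt h=\frac{\Delta^2}{\sqrt h}=\eps,\qquad\frac{\Delta}{\sqrt m}\le\eps,\qquad ph\sqrt m\le2\eps .
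\end{equation}
Call an event \emph{negligible} if its probability is $\mO(n^{-r})$ for every $r$. A random variable whose $L^r$ norm is at most $C_rz$ for every $r$ exceeds $\omega z$ only on a negligible event. We refer to the use of this fact as \emph{truncation}.

\subsection{Conditional moments}

For a strategy in either model, write
\[
I_t=\int_0^t(\bar\mu-\mu(R_s))\,ds,\qquad J_t=\int_0^t(\bar v-v(R_s))\,ds,\qquad\bar X_t=X_t-\bar\mu t=M_t-I_t .
\]
The processes $I$ and $J$ are nondecreasing and Lipschitz, and they measure how much reinsurance has been bought. The next lemma says that an insurer who buys little reinsurance has little influence on the first three moments of its increments.

\begin{lemma}\label{lem:mom}
Let $x=\bar X_{t+h}-\bar X_t$, let $\mF$ be any sub-$\sigma$-algebra of the information at time $t$, and let $z=\E(I_{t+h}-I_t+J_{t+h}-J_t\,|\,\mF)$. Then the $L^r$ norm of $x$ is at most $C_r\sqrt h$ for every $r$, and
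\[
|\E(x|\mF)|+|\E(x^2|\mF)-\bar vh|\le Cz+n^{-5},\qquad|\E(x^3|\mF)+\chi|\le C\omega\sqrt h\,z+n^{-5}.
\]
Here, $\chi=0$ in the diffusion model, and in the CL model,
\[
\chi=\eps\,\E\bigg(\int_t^{t+h}v_3(R_s)\,ds\,\bigg|\,\mF\bigg),\qquad v_3(R)=\la\,\E\big(R(Y)^3\big).
\]
\end{lemma}

\begin{proof}
Let $\xi_s=M_s-M_t$ and $\xi=\xi_{t+h}$. For $r\ge2$, the Burkholder-Rosenthal inequality gives
\[
\E\Big(\sup_{t\le s\le t+h}|\xi_s|^r\,\Big|\,\mF\Big)\le C_r\big(h^{r/2}+h\eps^{r-2}\big)\le C_rh^{r/2}.
\]
From \eqref{eq:M} and It\^o's formula, $\E(\xi|\mF)=0$, $\E(\xi^2|\mF)=\bar vh-\E(J_{t+h}-J_t|\mF)$, and
\[
\E(\xi^3|\mF)+\chi=3\,\E\bigg(\int_t^{t+h}\xi_s\,v(R_s)\,ds\,\bigg|\,\mF\bigg)=-3\,\E\bigg(\int_t^{t+h}\xi_s\,dJ_s\,\bigg|\,\mF\bigg).
\]
Now expand the powers of $x=\xi-(I_{t+h}-I_t)$, use $0\le I_{t+h}-I_t\le Ch$, and truncate $\sup|\xi_s|$ at $\omega\sqrt h\le1$, conditionally on $\mF$.
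\end{proof}

\subsection{A diffusion strategy that cannot be imitated}

For a finite set $\bT\subset[0,T]$, write $\|f\|_\bT=\max_{t\in\bT}|f(t)|$.

\begin{proposition}\label{prop:lower}
For all large $n$, there are a diffusion strategy, with surplus path $X$, and a finite set $\bT$ with the following property. No surplus path $X'$ of the $n$-scaled CL model can be coupled with $X$ so that both
\begin{equation}\label{eq:hyp}
\pr\big(\|X-X'\|_\bT>\omega^{-10}\Delta\big)\le\omega^{-10}p
\qquad\hbox{and}\qquad
\E\big(\|X-X'\|_\bT\wedge1\big)\le2\omega^{-10}\delta .
\end{equation}
\end{proposition}

\begin{proof}
Let $t_k=kh$ and $N=\lfloor T/h\rfloor-1$. Choose $R^\circ\in\mU$ different from $R(y)=y$; then $v(R^\circ)<\bar v$.

\medskip\noindent{\it Step $1$: The strategy.}
The insurer buys no reinsurance outside the windows $(t_k,t_k+\ell]$, $1\le k\le N$. At time $t_k$, it clips $\bar X(t_k)$ to $[-n,n]$, rounds the result to a multiple of $n^{-3}$, and encodes it by $\lceil7L\rceil$ bits. It divides the window equally among the bits, and it uses $R^\circ$ for a $1$ and no reinsurance for a $0$.

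Divide the interval of each bit into $\lceil L^2\rceil$ cells of equal length $\ell_0\ge c_0\ell/L^3$. Let $\bT$ consist of $0$, $\ell$, $T$, and the endpoints of all cells. To \emph{decode} a bit from any path, compute the root mean square of the path's increments over the cells of that bit, divide by $\sqrt{\ell_0}$, and select the closer of $\sqrt{\bar v}$ and $\sqrt{v(R^\circ)}$.

For $X$, given the past at $t_k$, the increments over the cells of a bit are independent and normal. Thus, the statistic is within any fixed tolerance of the correct value, except with probability $Ce^{-c_0L^2}$. Changing the path by at most $\omega^{-10}\Delta$ on $\bT$ changes the statistic by at most $2\omega^{-10}\Delta/\sqrt{\ell_0}\le C\omega^{-5}L^{3/2}$, which tends to $0$. Hence, outside a negligible event, \emph{every} path within $\omega^{-10}\Delta$ of $X$ on $\bT$ decodes to the values $\bar X(t_k)$, with errors of at most $n^{-3}$.

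Suppose now that a coupling satisfies \eqref{eq:hyp}. Primes refer to the CL strategy.

\medskip\noindent{\it Step $2$: The imitator buys little reinsurance.}
By construction and \eqref{eq:rel}, $I_T+J_T\le C\omega^{-10}\delta$. Consequently, $\E\bar X_T\ge-C\omega^{-10}\delta$ and $\E(\bar X_T^2)\ge\bar vT-C\omega^{-10}\delta$. All moments of $\bar X_T$ and $\bar X'_T$ are bounded, so truncation and \eqref{eq:hyp} give
\[
\E\Big(|\bar X_T-\bar X'_T|\,\big(1+|\bar X_T|+|\bar X'_T|\big)\Big)\le C\omega^{-8}\delta .
\]
It follows that $\E I'_T=-\E\bar X'_T\le C\omega^{-8}\delta$. Also,
\[
\E J'_T=\bar vT-\E\big((\bar X'_T+I'_T)^2\big)\le\bar vT-\E\big((\bar X'_T)^2\big)+2\,\E\big(|\bar X'_T|I'_T\big).
\]
Truncating $\bar X'_T$ in the last term, we obtain
\begin{equation}\label{eq:def}
\E(I'_T+J'_T)\le C\omega^{-7}\delta .
\end{equation}

\noindent{\it Step $3$: Two cubic statistics.}
Define
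\begin{align*}
x_k&=\bar X(t_k)-\bar X(t_{k-1}),&u_k&=x_k^2-\bar vh,\\
x'_k&=\bar X'(t_k+\ell)-\bar X'(t_{k-1}+\ell),&u'_k&=(x'_k)^2-\bar vh,\\
D_k&=\bar X'(t_k+\ell)-\bar X(t_k),&d_k&=D_k-D_{k-1}=x'_k-x_k .
\end{align*}
Split $\{1,\dots,N\}$ into consecutive groups of $m$ indices, with the last group possibly shorter. There are at most $C/(mh)$ groups. Let $S_k$ be the sum of the $u_i$ over the indices $i<k$ in the group of $k$.

Define $S'_k$ and $D'_k$ by the formulas for $S_k$ and $D_k$, but replace each $\bar X(t_i)$, $i\ge1$, by the value decoded from $X'$. The purpose of Step 1 is that $S'_k$ and $D'_{k-1}$ are functions of $X'$ up to time $t_{k-1}+\ell$. That is, they are known before the increment $x'_k$ begins.

Set $\bar S=\omega h\sqrt m$ and $\bar D=2\omega^{-4}\Delta$. Let square brackets denote clipping to $[-2\bar S,2\bar S]$ for $S$ and $S'$, and to $[-2\bar D,2\bar D]$ for $D'$. Define
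\[
\Gamma=\sum_{k=1}^N\big(x_k^3+3[S_k]x_k\big),\qquad
\Gamma'=\sum_{k=1}^N\big((x'_k)^3+3[S'_k]x'_k+3[D'_{k-1}]u'_k\big).
\]
Thus, $\Gamma$ is a function of $X$ alone, and $\Gamma'$ is a function of $X'$ alone.

\medskip\noindent{\it Step $4$: The statistics nearly agree.}
By Lemma \ref{lem:mom}, a partial sum of the $u_k$ within a group has a compensator of size at most $m(C\ell+n^{-5})\le Ch$. By Burkholder's inequality, its martingale part has $L^r$ norm at most $C_rh\sqrt m$. So, outside a negligible event, all these partial sums are bounded by $\bar S$. Likewise, outside a negligible event, $|x_k|\le\omega\sqrt h$ and $|\bar X(t_k+\ell)-\bar X(t_k)|\le\omega\sqrt\ell=\omega^{-4}\Delta$ for all $k$.

Let $\Omega_1$ be the event that these bounds hold, that the conclusion of Step 1 holds, and that $\|X-X'\|_\bT\le\omega^{-10}\Delta$. By \eqref{eq:hyp}, $\pr(\Omega_1^c)\le2\omega^{-10}p$. On $\Omega_1$, we have $|D_k|\le\bar D$, no clipping takes effect, and replacing $S',D'$ by $S,D$ changes $\Gamma'$ by $\mO(1/n)$.

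For a group $G$ with last index $j(G)$, summation by parts gives
\[
\sum_{k\in G}\big(u_kd_k+S_kd_k+u_kD_{k-1}\big)=D_{j(G)}\sum_{k\in G}u_k .
\]
Substituting $x'_k=x_k+d_k$ and $x_k^2=u_k+\bar vh$, we find on $\Omega_1$ that
\begin{align*}
\Gamma'-\Gamma&=3\sum_GD_{j(G)}\sum_{k\in G}u_k+3\bar vh(D_N-D_0)\\
&\quad+\sum_{k=1}^N\Big(3x_kd_k^2+d_k^3+3D_{k-1}(2x_kd_k+d_k^2)\Big)+\mO(1/n).
\end{align*}
Therefore, by \eqref{eq:rel},
\begin{equation}\label{eq:agree}
|\Gamma'-\Gamma|\le C\bigg(\frac{\bar S\bar D}{mh}+h\bar D+\frac{\omega\bar D^2}{\sqrt h}+\frac1n\bigg)\le C\omega^{-3}\eps\qquad\hbox{on }\Omega_1 .
\end{equation}

\noindent{\it Step $5$: Their compensators do not agree.}
Condition the $k$th term of $\Gamma$ on the values of $X$ on $\bT\cap[0,t_{k-1}]$. Condition the $k$th term of $\Gamma'$ on the values of $X'$ on $\bT\cap[0,t_{k-1}+\ell]$. Each conditioning involves only one of the two laws, so the coupling plays no role. Lemma \ref{lem:mom} gives decompositions
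\[
\Gamma=\mM+\mR,\qquad\Gamma'=\mM'-\Sigma+\mR' .
\]
Here, $\mM$ and $\mM'$ are sums of martingale differences, and $\Sigma$ is the sum of the terms $\chi$ from that lemma. Because $\bar S+\bar D\le C\omega\sqrt h$, inequality \eqref{eq:def} and its counterpart for $X$ yield
\begin{equation}\label{eq:rem}
\E|\mR|+\E|\mR'|\le C\omega\sqrt h\cdot\omega^{-7}\delta+Cn^{-4}\le C\omega^{-6}\eps .
\end{equation}

Each martingale difference has $L^r$ norm at most $C_r(h^{3/2}+\bar S\sqrt h+\bar Dh)\le C_r\bar S\sqrt h$. By Burkholder's inequality, $\mM$ and $\mM'$ have $L^r$ norms at most $C_r\bar S$. Both have mean zero, so truncation and \eqref{eq:rel} give
\begin{equation}\label{eq:mart}
\big|\E\big((\mM'-\mM)\mathbf 1_{\Omega_1}\big)\big|=\big|\E\big((\mM'-\mM)\mathbf 1_{\Omega_1^c}\big)\big|\le\omega\bar S\,\pr(\Omega_1^c)+n^{-5}\le C\omega^{-8}\eps .
\end{equation}
Together, \eqref{eq:agree}, \eqref{eq:rem}, and \eqref{eq:mart} imply $\E(\Sigma\,\mathbf 1_{\Omega_1})\le C\omega^{-3}\eps$.

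On the other hand, Jensen's inequality gives $v_3(R)\ge\la^{-1/2}v(R)^{3/2}\ge c_0-C(\bar v-v(R))$. By \eqref{eq:def}, it follows that $\E\Sigma\ge c_0\eps$. Because $0\le\Sigma\le C\eps$, we obtain
\[
\E(\Sigma\,\mathbf 1_{\Omega_1})\ge(c_0-C\omega^{-10})\,\eps ,
\]
which is a contradiction for large $n$.
\end{proof}

\subsection{The three rates}

We can now combine the upper and lower bounds into our main theorem.

\begin{theorem}\label{thm:main}
Fix a menu and a horizon $T$. There are positive constants $c_0$ and $C$ such that, for every $\iota>0$ and all sufficiently large $n$,
\begin{align}
c_0\,n^{-1/2}&\le\err^S_n\le Cn^{-1/2}(\ln n)^{5/2},\qquad\hbox{provided }\uv>0,\label{eq:mS}\\
n^{-2/5-\iota}&\le\err^U_n\le Cn^{-2/5}(\ln n)^{26/5},\label{eq:mU}\\
n^{-1/3-\iota}&\le\err^P_n\le Cn^{-1/3}(\ln n)^{3/2}.\label{eq:mP}
\end{align}
Moreover, there is a single criterion $F$, which is $1$-Lipschitz for the uniform metric, such that
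\begin{equation}\label{eq:slow}
\limsup_{n\to\infty}\,n^{2/5+\iota}\,\big|V_n(F)-V_D(F)\big|=\infty\qquad\hbox{for every }\iota>0 .
\end{equation}
\end{theorem}

\begin{proof}
The upper bounds follow from Propositions \ref{prop:path} and \ref{prop:U}. Because $\iota$ is arbitrary, it suffices to prove the lower bounds with a fixed multiple of $\iota$ in place of $\iota$.

\medskip\noindent{\it Lower bound in} \eqref{eq:mS}: Let $j(f)$ be the size of the largest jump of $f$. The criterion $F=1-\frac12(j\wedge1)$ is $1$-Lipschitz for $d_S$, and $V_D(F)=1$. Buying no reinsurance shows that $V_n(F)\le1-c_0\eps$.

\medskip\noindent{\it Lower bound in} \eqref{eq:mP}: Take $\Delta=\eps^{2/3}$, so that $p=\delta=\Delta$. A coupling with $\pr(\|X-X'\|>r)\le r$ for some $r\le\omega^{-10}\Delta$ would satisfy \eqref{eq:hyp}. Hence, $\err^P_n\ge n^{-1/3-10\iota}$.

\medskip\noindent{\it Lower bound in} \eqref{eq:mU}: Take $\Delta=\eps^{4/5}$, so that $p=1$ and $\delta\ge\Delta$. By Markov's inequality, a coupling with $\E(\|X-X'\|_\bT\wedge1)\le\omega^{-20}\Delta$ would satisfy \eqref{eq:hyp}.

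Let $P$ be the law of $(X_t)_{t\in\bT}$, and let $\mathcal Q$ be the set of laws of $(X'_t)_{t\in\bT}$ under CL strategies. The set $\mathcal Q$ is convex, because the insurer may randomize at time $0$. Let $\mathcal L$ be the set of maps $\mathbb R^\bT\to[0,1]$ that are $1$-Lipschitz for the maximum norm. It is convex and compact for locally uniform convergence. By Kantorovich-Rubinstein duality and Proposition \ref{prop:lower},
\[
\inf_{Q\in\mathcal Q}\ \sup_{F\in\mathcal L}\int F\,d(Q-P)\ge\omega^{-20}\Delta .
\]
The integral is affine and continuous in each variable, with the weak topology on $\mathcal Q$. For such a function on a product of convex sets, one of which is compact, Sion's theorem \cite{Si} allows us to interchange the infimum and the supremum. The resulting supremum is attained, by compactness. So some $F\in\mathcal L$ satisfies
\begin{equation}\label{eq:gap}
V_n(F)-V_D(F)\ge n^{-2/5-20\iota}.
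\end{equation}

\noindent{\it Proof of} \eqref{eq:slow}: Write $g_n=V_n-V_D$, and let $\mathcal I_j=[(1-2^{1-j})T,\,(1-2^{-j})T]$ for $j\ge1$. Suppose $G$ depends only on the path before $\mathcal I_j$, and $F$ depends only on the increments within $\mathcal I_j$. Then $g_n(G+F)=g_n(G)+g_n(F)$, because strategies can be restricted to a time interval and can be concatenated.

Start with $G_0=0$ and $n_0=1$. If $G_{j-1}$ satisfies \eqref{eq:slow}, we are done. Otherwise, $g_n(G_{j-1})=\mO(n^{-2/5-3\iota_j})$ for some $\iota_j\in(0,1/j]$. By \eqref{eq:gap} for the horizon $|\mathcal I_j|$, for every large $n_j$ there is a $2$-Lipschitz criterion $F_j$, depending only on the increments within $\mathcal I_j$, such that $g_{n_j}(F_j)\ge n_j^{-2/5-\iota_j}$. Choose $n_j>n_{j-1}$ so large that
\[
G_j=G_{j-1}+\frac{2^{-j-1}}{n_{j-1}}\,F_j\qquad\hbox{satisfies}\qquad g_{n_j}(G_j)\ge n_j^{-2/5-2\iota_j}.
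\]
Every $G_j$ is a $1$-Lipschitz criterion. If the construction never stops, then so is $F=\lim G_j$, and $|F-G_j|\le1/n_j$. Thus, $g_{n_j}(F)\ge n_j^{-2/5-2\iota_j}-2/n_j$, which implies \eqref{eq:slow}.
\end{proof}

\begin{remark}
The theorem identifies the exponents; we do not claim that the powers of $\ln n$ are optimal. The criteria in \eqref{eq:slow} and \eqref{eq:gap} are built for the purpose, and a particular criterion may converge faster. The constants depend on $T$, so the results complement the infinite-horizon bounds of {\rm\cite{ALMY}} rather than contain them. Finally, the nearly optimal CL strategies produced here are obtained by tracking; we make no claim about inserting a diffusion feedback rule unchanged into the CL model.
\end{remark}

\begin{thebibliography}{99}

\bibitem{ABC} M. Abeille, B. Bouchard, and L. Croissant. Diffusive limit approximation of pure-jump optimal stochastic control problems. arXiv:2106.12848.

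\bibitem{ALMY} P. Azcue, X. Liang, N. Muler, and V. R. Young. Optimal reinsurance to minimize the probability of drawdown under the mean-variance premium principle: asymptotic analysis. arXiv:2201.00481.

\bibitem{BBPSZ} D. Bartl, M. Beiglb\"ock, G. Pammer, S. Schrott, and X. Zhang. The Wasserstein space of stochastic processes in continuous time. arXiv:2501.14135.

\bibitem{B} N. B\"auerle. Approximation of optimal reinsurance and dividend payout policies. {\it Mathematical Finance}, 14:99--113, 2004.

\bibitem{CY1} A. Cohen and V. R. Young. Rate of convergence of the probability of ruin in the Cram\'er-Lundberg model to its diffusion approximation. {\it Insurance: Mathematics and Economics}, 93:333--340, 2020.

\bibitem{CY2} A. Cohen and V. R. Young. Optimal dividend problem: asymptotic analysis. {\it SIAM Journal on Financial Mathematics}, 12:29--46, 2021.

\bibitem{D} Y. Dolinsky. Numerical schemes for $G$-expectations. {\it Electronic Journal of Probability}, 17, 2012. arXiv:1109.3430.

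\bibitem{HH} P. Hall and C. C. Heyde. {\it Martingale Limit Theory and Its Application}. Academic Press, 1980.

\bibitem{HLY} X. Han, Z. Liang, and V. R. Young. Optimal reinsurance to minimize the probability of drawdown under the mean-variance premium principle. {\it Scandinavian Actuarial Journal}, 2020(10):879--903, 2020.

\bibitem{I} D. L. Iglehart. Diffusion approximations in collective risk theory. {\it Journal of Applied Probability}, 6:285--292, 1969.

\bibitem{Kie} J. Kiefer. On the deviations in the Skorokhod-Strassen approximation scheme. {\it Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 13:321--332, 1969.

\bibitem{Kif} Y. Kifer. Error estimates for binomial approximations of game options. {\it Annals of Applied Probability}, 16:984--1033, 2006.

\bibitem{KMT} J. Koml\'os, P. Major, and G. Tusn\'ady. An approximation of partial sums of independent RV's, and the sample DF. II. {\it Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 34:33--58, 1976.

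\bibitem{Kr} N. V. Krylov. On Shige Peng's central limit theorem. {\it Stochastic Processes and their Applications}, 130:1426--1434, 2020.

\bibitem{LLY} X. Liang, Z. Liang, and V. R. Young. Optimal reinsurance under the mean-variance premium principle to minimize the probability of ruin. {\it Insurance: Mathematics and Economics}, 92:128--146, 2020.

\bibitem{R} D. H. Root. The existence of certain stopping times on Brownian motion. {\it Annals of Mathematical Statistics}, 40:715--718, 1969.

\bibitem{Si} M. Sion. On general minimax theorems. {\it Pacific Journal of Mathematics}, 8:171--176, 1958.

\bibitem{So} Y. Song. A Berry--Esseen bound of order $(1+\log n)/\sqrt n$ for Peng's central limit theorem. arXiv:2610.15419.

\bibitem{Tan} X. Tan. Discrete-time probabilistic approximation of path-dependent stochastic control problems. {\it Annals of Applied Probability}, 24:1803--1834, 2014.

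\bibitem{Y} L. C. Young. An inequality of the H\"older type, connected with Stieltjes integration. {\it Acta Mathematica}, 67:251--282, 1936.

\end{thebibliography}

\end{document}
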